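# Come Closer or Miss: An Exact Recovery Law and a Half-Sampling Transition for Projection-Based Conditional Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A widely used way to solve an inverse problem with a diffusion model is to alternate reverse diffusion with a linear data-consistency step, often from a warm start. Its justification by stochastic contraction treats the prior as a point mass. We analyze such samplers for general priors of bounded support, in continuous time, with exact scores and noiseless data.

Suppose that consistency is imposed on the denoised estimate, and that the measurement retains a fraction $\delta$ of the energy of every direction spanned by the prior. Then the information gained about the true signal is exactly a time-changed Brownian motion with drift $\delta-\frac12$. An isolated signal with initial posterior mass $\pi_0$ is recovered with probability $\pi_0^{\max(1-2\delta,0)}$, whatever the geometry of the prior. The law persists for random masks. For the uniform prior on any $N$ well-separated images, random inpainting with $\delta<\frac12$ succeeds with probability $N^{-(1-2\delta)+o(1)}$. In this regime a warm start raises the probability of recovery as well as shortening the path.

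For the original iteration, which projects the noisy iterate, we prove global contraction with the optimal exponent when every secant from the signal retains a fraction $\delta>\frac12$ of its energy. Below one half, the same exponent limits the speed of contraction from realistic, lightly noised warm starts.

## 1. Introduction

An unconditional diffusion model becomes a solver for inpainting, super-resolution or MRI once each reverse step is combined with a step that enforces the measurement [2, 3, 4]. Chung, Sim and Ye [1] proposed to start this process from a noised initial estimate rather than from pure noise. Their method is called Come-Closer-Diffuse-Faster (CCDF). They argued that the conditional reverse diffusion is a stochastic contraction, so the shortened path reaches the same point as the full one.

Two questions remain. First, the proof in [1, Lemma A.1] replaces the score of the data by the score of a single Gaussian, which is correct only for a prior concentrated at one image. Does the sampler contract for other priors? Second, in the experiments of [1] an intermediate starting time gives *better* reconstructions than the full path. Why should a contraction benefit from being shortened?

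Later work leaves both questions open for general priors. Replacement samplers are known to be biased [5], and their pathwise error has been bounded by a conditional mutual information [8]. Recovery theorems for related algorithms cover subspaces [6], convex sets and low-rank Gaussian mixtures [7], Bernoulli–Gaussian priors [9], and locally log-concave priors [10]. The warm-start bound of [11] assumes that errors propagate stably.

We answer both questions in terms of the fraction $\delta$ of signal energy that the measurement retains. The main tool is the log-likelihood ratio between the true signal and the prior, evaluated along the sampler. When consistency acts on the denoised estimate and $\delta$ is the same in all relevant directions, the prior enters this ratio only through a change of time. This yields four results.

- **An exact recovery law** (Theorem 1). It extends to uniformly random projections for every bounded prior, over a limited stretch of the path (Theorem 2). For finite priors it extends to restricted isometries over the whole path (Theorem 3).
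- **A transition in the error** (Theorem 4). Above one half, the error keeps pace with the noise level $\sigma$, up to an entropy factor. Below one half, it is almost surely at least of order $\sigma^{2\delta}$ for every prior with no atom at the signal.
- **The contraction theorem of [1] for general priors** (Theorem 5). Under a secant condition with $\delta>\frac12$, no prior contracts with a worse exponent than a linear one. For $\delta<\frac12$ and a realistic, lightly noised start, none contracts with a better one.
- **An optimal intermediate start** (Theorem 6). In the setting of the exact law with $\delta<\frac12$, every initializer better than the prior mean makes some shortened path strictly better than the full path.

## 2. Background

### 2.1 Score-based diffusion models

Let $p$ be a prior on $\mathbb R^n$ and let $x^*\in\operatorname{supp}p$ be the true signal. For $x$ in the support write $\xi=x-x^*$, and assume $\|\xi\|\le R$. Let $S$ be the linear span of these secants.

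We use the variance-exploding scaling $p_\sigma=p*\mathcal N(0,\sigma^2I)$. The variance-preserving one differs by a rescaling. The exact denoiser is $D(x,\sigma)=x+\sigma^2\nabla\log p_\sigma(x)$.

As in stochastic localization [13, 14], we describe an iterate $x(\sigma)$ by $s=\sigma^{-2}$ and $Y_s=s\,(x(\sigma)-x^*)$. Define

$$
L_s=\log\int e^{\langle Y_s,\xi\rangle-s\|\xi\|^2/2}\,dp,\qquad
d\pi_s=e^{\langle Y_s,\xi\rangle-s\|\xi\|^2/2-L_s}\,dp .
$$

Then $\pi_s$ is the denoising posterior, and $e_s=\mathbb E_{\pi_s}\xi=D(x(\sigma),\sigma)-x^*$ is the error of the denoiser.

### 2.2 Two forms of conditional reverse diffusion

Following [1], data consistency is a known affine map $x\mapsto Ax+b$ with $\|A\|\le1$. The data are noiseless, so this map fixes $x^*$. In the main example we observe $Px^*$ for an orthogonal projection $P$, and take $A=Q:=I-P$ and $b=Px^*$.

Put $\eta_i=1-\sigma_{i-1}^2/\sigma_i^2$ and $D_i=D(x_i,\sigma_i)$, and let $z_i$ be standard Gaussian. The map can act on the denoised estimate, as in DDNM [4]:

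$$x_{i-1}=x_i+\eta_i(AD_i+b-x_i)+\sigma_{i-1}\sqrt{\eta_i}\,z_i .$$

It can also act on the noisy iterate, which is the iteration analyzed in [1, Theorem 1]:

$$x_{i-1}=Q\big(x_i+\eta_i(D_i-x_i)+\sigma_i\sqrt{\eta_i}\,z_i\big)+b .$$

We study their continuous-time forms, where $B$ is a standard Brownian motion:

$$dY_s=Ae_s\,ds+dB_s, \tag{D}$$

$$dY_s=Qe_s\,ds+Q\,dB_s. \tag{N}$$

Both drifts are bounded and Lipschitz in $Y$, so solutions exist and are unique.

A *warm start* begins at $s_0=\sigma_0^{-2}$ from $\hat x_0+\sigma_0z$, where $\hat x_0$ is an initial estimate. For (N) this point is first made consistent with the data. The *full path* is the limit $\sigma_0\to\infty$, that is, $s_0=0$ and $Y_0=0$.

Throughout we write

$$\tau=1-\delta,\qquad \beta=1-2\delta,\qquad \beta_+=\max(\beta,0).$$

For a random projection, $\tau$ is the quantity $\operatorname{Tr}(A^TA)/n$ of [1].

## 3. Main Contribution

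All proofs are in the Supplementary Material.

### 3.1 The exact recovery law

Define the *information* and the *accumulated error* by

$$
I_s=-L_s=\log\frac{\mathcal N(x(\sigma);x^*,\sigma^2I)}{p_\sigma(x(\sigma))},\qquad V_s=\int_{s_0}^s\|e_u\|^2du .
$$

Put $H^*=\log(1/p(\{x^*\}))\in[0,\infty]$. We always have $I_s\le H^*$.

In Lemma 1 and Theorems 1–4 the starting point is fixed. We write $I_0$ for its information and $\pi_0=e^{I_0-H^*}$ for the posterior mass that it gives to $x^*$. *Recovery* means that $x(\sigma)\to x^*$ as $\sigma\to0$.

**Lemma 1.** For (D), with any $A$ and any constant $\tau$, there is a scalar Brownian motion $W$ such that

$$
I_s=I_0+W(V_s)-\frac\beta2V_s-\mathcal R_s,\qquad \mathcal R_s=\int_{s_0}^s\langle e_u,(A-\tau I)e_u\rangle\,du. \tag{1}
$$

Almost surely, $V_\infty<\infty$ implies recovery and $I_s\to H^*<\infty$. If $x^*$ is isolated in $\operatorname{supp}p$, recovery implies $I_s\to H^*$.

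Call $A$ **$\delta$-balanced** if $\langle v,Av\rangle=\tau\|v\|^2$ for all $v\in S$. For example, a pixel mask is $\delta$-balanced if the images are constant on blocks and a fraction $\delta$ of each block is observed.

**Theorem 1 (Recovery law).** Let $A$ be $\delta$-balanced and consider (D). Then $I_s=I_0+W(V_s)+(\delta-\frac12)V_s$. Moreover, $V_\infty$ is the first time at which $v\mapsto I_0+W(v)+(\delta-\frac12)v$ hits $H^*$. Consequently:

1. If $x^*$ is isolated in $\operatorname{supp}p$, then
$$\mathbb P(\text{recovery})=\pi_0^{\,\max(1-2\delta,\,0)}.$$
2. If $\delta<\frac12$, then for every finite $h\in[0,H^*-I_0]$,
$$\mathbb P\big(\sup_sI_s\ge I_0+h\big)=e^{-(1-2\delta)h}.$$
3. If $\delta>\frac12$, then
$$\mathbb E\int_{s_0}^\infty\|e_s\|^2ds=\frac{2\log(1/\pi_0)}{2\delta-1}.$$

The dimension, the distances between modes and their arrangement do not appear. Below one half, the largest information gain along the whole path has mean at most $1/(1-2\delta)$ nats, even for a continuous prior.

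### 3.2 Random and nearly balanced masks

A random projection is far from balanced on a high-dimensional span. However, the trajectory needs a long time to find the unbalanced directions.

**Theorem 2 (Any prior, random projection).** Let $A=Q$ be a uniformly random orthogonal projection of rank $\tau n\in\{1,\dots,n-1\}$, independent of the noise. Assume that the starting point of (D) does not depend on $Q$. For every prior of bounded support and all $T,\rho>0$,

$$
\mathbb P\Big(\sup_{s:\,V_s\le T}|\mathcal R_s|>\rho T\Big)\le\sqrt2\,e^{(T-n\rho^2)/2}.
$$

In particular, fix $\delta$ and $h>0$ and let $n\to\infty$. The probability that $I_s$ reaches $I_0+h$ while $V_s\le n^{1/4}$ tends to $e^{-\beta_+h}$. The convergence is uniform over priors, signals and starting points with $H^*-I_0>h$.

For finite priors we control the entire path, for a fixed mask. The only hypothesis on the mask is a restricted isometry on pairs of atoms, so $S$ may be all of $\mathbb R^n$.

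**Theorem 3 (Finite priors).** Let $p$ have $N\ge2$ atoms, and suppose that the atoms other than $x^*$ lie at distances in $[\Delta,R]$ from it. Put $\Lambda=1+\log(R/\Delta)$. Assume that $\tau,\rho\in[0,1]$ and

$$\big|\langle v,Av\rangle-\tau\|v\|^2\big|\le\rho\|v\|^2\quad\text{for every difference $v$ of two atoms.}\tag{2}$$

There is an absolute constant $C$ such that, for every $u\ge1$, the sampler (D) satisfies

$$
e^{-\gamma}-e^{-u}\le\frac{\mathbb P(\text{recovery})}{\pi_0^{\beta_+}}\le e^{\gamma}+e^{-u},\qquad \gamma=C\rho\Lambda\Big(\log\frac N{\pi_0}+u\Big).
$$

If $\delta\ge\frac12+C\rho$, recovery is almost sure.

### 3.3 Convergence principle

For continuous priors the transition appears in the rate at which the error decays. Let $H(\sigma)=\log\big(1/p(\{\|\xi\|\le\sigma\})\big)$.

**Theorem 4 (Error at small noise).** Consider (D) with $A$ symmetric.

1. Let $\delta>\frac12$ and $\langle v,Av\rangle\le\tau\|v\|^2$ on $S$. Then $\mathbb E\|x(\sigma)-x^*\|^2\le C\sigma^2(1+H(\sigma))$, where $C$ depends only on $n$, $\delta$ and the initial values $s_0,Y_{s_0},I_0$.
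2. Let $0<\delta<\frac12$ and $\langle v,Av\rangle\ge\tau\|v\|^2$ on $S$. Then, with probability at least $1-\pi_0^{\beta}$,
$$\liminf_{\sigma\to0}\ \sigma^{-2\delta}\,\|x(\sigma)-x^*\|>0 .$$
If $p$ has no atom at $x^*$, this holds almost surely from every start.

We now turn to the iteration of [1]. For a geometric noise schedule, the bound in [1] multiplies the initial error by about $(\sigma/\sigma_0)^4$. For general priors the exponent is $4\delta$. The next theorem uses only secants from $x^*$, with no condition on their span.

**Theorem 5 (Stochastic contraction).** Consider (N) from a warm start, and let $\varepsilon_0=\|Q(\hat x_0-x^*)\|^2$.

1. Let $\frac12<\delta<1$ and $\|P\xi\|^2\ge\delta\|\xi\|^2$ on the support. For every $\hat x_0$ and all $\sigma\le\sigma_0$,
$$
\mathbb E\|x(\sigma)-x^*\|^2\le\frac{2\delta}{|\beta|}\Big(\frac\sigma{\sigma_0}\Big)^{4\delta}\varepsilon_0+\frac{2}{|\beta|}\Big(n+2H(\sigma)+\frac3{|\beta|}\Big)\sigma^2 .
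$$
2. Let $0<\delta<\frac12$ and $\|P\xi\|^2\le\delta\|\xi\|^2$ on the support. Suppose that $\hat x_0$ is realistic, meaning that the ball of radius $\delta\beta\sqrt{\varepsilon_0}/4$ around it has mass at least $e^{-\hat H}$. Suppose also that
$$\sigma_0^2\Big[2\hat H+n\Big(\frac3\beta+\log\big(1+\tfrac R{\sigma_0}\big)\Big)\Big]\le\frac{\delta\beta\varepsilon_0}2 .$$
Then for all $\sigma\le\sigma_0$,
$$\mathbb E\|x(\sigma)-x^*\|^2\ge\frac\beta4\Big(\frac\sigma{\sigma_0}\Big)^{4\delta}\varepsilon_0 .$$

Part 1 is global and needs no smoothness or convexity. A start at $\sigma_0\propto\varepsilon_0^{1/(4\delta)}$ brings the first term down to a prescribed level at a given $\sigma$. So a better estimate does permit a shorter path, as [1] proposed.

The exponent is attained by a linear model. Take $p=\mathcal N(x^*,vv^T)$ with $\|v\|=1$ and $\|Pv\|^2=\delta$, and let $\hat x_0-x^*$ be parallel to $v$. Then $\frac d{ds}\mathbb EY_s=\tau\,\mathbb EY_s/(1+s)$. For $\sigma_0\le1$, the squared bias is therefore within a factor $4$ of $(\sigma/\sigma_0)^{4\delta}\varepsilon_0$. The variance does not depend on $\varepsilon_0$. Truncating $p$ far enough out gives a bounded example on any fixed range of $\sigma$.

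### 3.4 The shortcut path

Let $\Psi(s_0)$ be the recovery probability of (D) from a warm start at $\sigma_0=s_0^{-1/2}$, averaged over the forward noise. Thus $\Psi(0)$ belongs to the full path.

**Theorem 6 (Sweet spot).** Let $A=Q$ be a $\delta$-balanced projection and let $x^*$ be isolated. Let $\hat x_0$ be consistent with the data, and put $w=\hat x_0-x^*$ and $\varepsilon_0=\|w\|^2$. If $\delta\ge\frac12$, then $\Psi\equiv1$. If $\delta<\frac12$, then

$$
\Psi'(s_0)=\frac\beta2\,\mathbb E\Big[\pi_0^\beta\big(\|Qe_{s_0}\|^2-\varepsilon_0+\|Qe_{s_0}-w\|^2\big)\Big]. \tag{3}
$$

In the latter case, suppose that $\varepsilon_0<\|Q\,\mathbb E_p\xi\|^2$, so that $\hat x_0$ is better than filling in the prior mean. Then every sufficiently large finite $\sigma_0$ strictly beats the full path. If, in addition, some point of the support is strictly closer to $\hat x_0$ than $x^*$ is, then $\Psi$ attains its maximum at some $\sigma_0\in(0,\infty)$.

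By (3), lowering $\sigma_0$ helps as long as the denoiser's mean squared error on the unobserved part, weighted by $\pi_0^\beta$, exceeds $\varepsilon_0$.

## 4. Application: Random Inpainting

Let $p$ be uniform on $N$ images in $[0,1]^n$ with pairwise distances at least $\Delta$, and put $\Lambda=1+\log(\sqrt n/\Delta)$. Each pixel is observed independently with a fixed probability $\delta\in(0,1)$.

**Corollary 1.** Let $N\to\infty$ with $\Delta^2/(\Lambda^2\log N)\to\infty$. With probability at least $1-1/N$ over the mask, the following hold for (D) and every image $x^*$ in the dataset.

1. If $\delta>\frac12$, recovery is almost sure from every start once $N$ is large.
2. If $\delta\le\frac12$, the full path recovers $x^*$ with probability $N^{-(1-2\delta)+o(1)}$. If $\Delta^2/(\Lambda^2\log^3N)\to\infty$, the probability is $(1+o(1))\,N^{-(1-2\delta)}$.
3. Let $\delta\le\frac12$ and $\|\hat x_0-x^*\|^2\le\varepsilon_0$, where $\hat x_0$ may depend on the mask. Let $K$ count the images within distance $3(1+\sqrt{2\log2N})\sqrt{\varepsilon_0}$ of $x^*$. The warm start at $\sigma_0^2=\varepsilon_0$ recovers $x^*$ with probability at least $K^{-(1-2\delta)}N^{-o(1)}$.

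For instance, with a quarter of the pixels observed, the data identify the image uniquely, yet the full path finds it with probability about $N^{-1/2}$. An initializer that leaves only $N^{o(1)}$ candidates raises this to $N^{-o(1)}$.

## 5. Discussion

For $A=0$, equation (1) is the pointwise relation between information and estimation error of Venkat and Weissman [16]. Part 3 of Theorem 1 then reduces to the entropy formula of Guo, Shamai and Verdú [15]. For $A=I$, part 1 is the martingale property of stochastic localization [13]. The new observation is that the relation stays closed between these two ends, where the process is no longer a Bayesian one. Equivalently, $e^{-I_s}$ is a time-changed Bessel process of dimension $1+2\tau$.

Equation (D) with $A=Q$ is the surrogate equation of Aghapour, Bayraktar and Cohen [8], who bound its divergence from the true conditional process. Porteous et al. [12] represent the bias of guided samplers by a Feynman–Kac formula. Our results instead evaluate the probability of success, and give limits that hold for each individual prior.

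The value one half has precedents. Deterministic projection methods converge under restricted isometry conditions of a similar kind [7, 17, 18]. For a Gaussian prior, our exponents are those of stochastic approximation with gain $\delta/s$ [19]. Theorems 4 and 5 show that these linear exponents are extremal among all priors satisfying their hypotheses. The change of measure behind Theorem 2 is in the spirit of bounds for adaptive data analysis [22].

### 5.1 Limitations

All results concern continuous time, exact scores and noiseless data. The exact law is proved for (D); for (N) we prove only Theorem 5. We do not treat DDIM, corrector steps, or the variant that adds fresh noise to the measurement at each step [1, Algorithm 1]. In super-resolution and box inpainting the retained fraction can vary widely between secants, and then no single $\delta$ describes the whole path. We have not optimized constants, and we report no experiments.

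## 6. Conclusion

For balanced and nearly balanced measurements, projection-based conditional diffusion changes behavior when half of the signal energy is observed. Above that point the sampler converges globally, and a warm start saves time. Below it, the recovery probability of (D) is a power of the initial posterior mass, so the initial estimate affects whether the signal is found at all.

## References

[1] H. Chung, B. Sim, J. C. Ye. Come-Closer-Diffuse-Faster: Accelerating conditional diffusion models for inverse problems through stochastic contraction. CVPR, 2022.

[2] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] J. Choi et al. ILVR: Conditioning method for denoising diffusion probabilistic models. ICCV, 2021.

[4] Y. Wang, J. Yu, J. Zhang. Zero-shot image restoration using denoising diffusion null-space model. ICLR, 2023.

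[5] B. Trippe et al. Diffusion probabilistic modeling of protein backbones in 3D for the motif-scaffolding problem. ICLR, 2023.

[6] L. Rout, A. Parulekar, C. Caramanis, S. Shakkottai. A theoretical justification for image inpainting using denoising diffusion probabilistic models. arXiv:2302.01217.

[7] O. Leong, Y. Traonmilin. A recovery theory for diffusion priors: Deterministic analysis of the implicit prior algorithm. arXiv:2509.20511.

[8] A. Aghapour, E. Bayraktar, A. Cohen. Conditional diffusion under linear constraints: Langevin mixing and information-theoretic guarantees. arXiv:2605.05387.

[9] I. Lee, X. Xu, Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.

[10] Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. NeurIPS, 2025.

[11] A. Shtanchaev et al. Sparse scheduled diffusion guidance for inverse problems. arXiv:2603.07860.

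[12] W. Porteous et al. Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538.

[13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 2013.

[14] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[15] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[16] K. Venkat, T. Weissman. Pointwise relations between information and estimation in Gaussian noise. IEEE Trans. Inf. Theory, 2012.

[17] T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. IEEE Trans. Inf. Theory, 2011.

[18] R. Hesse, D. R. Luke, P. Neumann. Alternating projections and Douglas–Rachford for sparse affine feasibility. IEEE Trans. Signal Process., 2014.

[19] K. L. Chung. On a stochastic approximation method. Ann. Math. Statist., 1954.

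[20] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.

[21] O. Marchal, J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. Electron. Commun. Probab., 2017.

[22] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

---

# Supplementary Material

## A. Mathematical Preliminaries

We use four standard facts.

**(F1)** [20] A continuous local martingale $M$ started at $0$ equals $W(\langle M\rangle)$ for a Brownian motion $W$, possibly on an enlarged space. Hence $M$ converges where $\langle M\rangle_\infty<\infty$, and $M=o(\langle M\rangle)$ elsewhere.

**(F2)** [20] For $h\ge0$, $\mathbb P(\sup_v(W(v)-cv/2)\ge h)=e^{-c_+h}$. The same holds with strict inequality in the event. For $c<0$, the mean hitting time of $h$ is $2h/|c|$.

**(F3)** Hardy's inequality: $\int_0^t\big(u^{-1}\int_0^ug\big)^2du\le4\int_0^tg^2$ for $g\ge0$.

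**(F4)** [21] If $X\sim\mathrm{Beta}(a,a')$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le\exp\big(\lambda^2/(8(a+a'+1))\big)$ for all real $\lambda$.

We also need two bounds on $L_s$. Since $\mathrm{KL}(\pi_s\|p)\ge0$,

$$
L_s\le\langle Y_s,e_s\rangle-\frac s2\mathbb E_{\pi_s}\|\xi\|^2\le\langle Y_s,e_s\rangle-\frac s2\|e_s\|^2\le\frac{\|Y_s\|^2}{2s}. \tag{4}
$$

For any set $F$ of positive mass, Jensen's inequality gives

$$
L_s\ge\log p(F)+\mathbb E_{p(\cdot|F)}\Big[\langle Y_s,\xi\rangle-\frac s2\|\xi\|^2\Big]. \tag{5}
$$

Taking $F=\{\|\xi\|\le\sigma\}$ yields

$$I_s\le H(\sigma)+\sigma\|Y_s\|+\tfrac12. \tag{6}$$

**Proof of Lemma 1.** As a function of $(s,Y)$, $L$ satisfies

$$\nabla L=e,\qquad\nabla^2L=\operatorname{Cov}_\pi(\xi),\qquad\partial_sL=-\tfrac12\mathbb E_\pi\|\xi\|^2 .$$

Itô's formula along (D) gives

$$dL=\big(\langle e,Ae\rangle-\tfrac12\|e\|^2\big)ds+\langle e,dB\rangle .$$

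Now (F1) gives (1).

Next, (D) and Cauchy–Schwarz give

$$\|Y_s\|\le\|Y_{s_0}\|+\sqrt{sV_s}+\|B_s-B_{s_0}\|. \tag{7}$$

Suppose that $V_\infty<\infty$. Then $Y_s/s\to0$, which is recovery. Also, every term of (1) has a finite limit.

To identify the limit of $I_s$, note that $\liminf\|B_s\|^2/s<\infty$ almost surely, by Fatou's lemma. So $\|Y_s\|^2/s$ is bounded along some sequence $s\to\infty$. Along that sequence, $e^{\langle Y_s,\xi\rangle-s\|\xi\|^2/2}$ is uniformly bounded and tends to $0$ for each $\xi\ne0$. Dominated convergence gives $e^{L_s}\to p(\{x^*\})$. Hence the finite limit of $I_s$ is $H^*$.

Finally, suppose that all nonzero secants have length at least $\Delta$ and that $\|Y_s\|\le s\Delta/4$. Then the integrand is at most $e^{-s\Delta^2/4}$ for $\xi\neq0$. So recovery implies $I_s\to H^*$. ∎

## B. Proof of Theorem 1

If $p$ is a point mass, there is nothing to prove. Otherwise $I_s<H^*$ for all finite $s$.

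Since $e_s\in S$, we have $\mathcal R_s=0$. Thus $I_s=J(V_s)$, where $J(v)=I_0+W(v)-\beta v/2$. It follows that $J(v)<H^*$ for $v<V_\infty$. If $V_\infty<\infty$, then $J(V_\infty)=H^*$ by Lemma 1. So $V_\infty$ is the hitting time of $H^*$.

Parts 2 and 3 now follow from (F2), because $H^*-I_0=\log(1/\pi_0)$. If $\pi_0=0$, both sides of part 3 are infinite.

For part 1, (F2) gives $\mathbb P(V_\infty<\infty)=\pi_0^{\beta_+}$, and this event implies recovery. Its complement is null unless $\beta>0$. In that case $I_s\to-\infty$ on the complement, which rules out recovery by Lemma 1. ∎

## C. Proof of Theorem 2

Fix a finite horizon, and let $\theta$ be the smaller of that horizon and the first time at which $V_s=T$. Put

$$X=\int_{s_0}^\theta\big|\langle e,(Q-\tau I)e\rangle\big|\,ds .$$

Let $\mathbb W$ be the law under which $Y-Y_{s_0}$ is a Brownian motion independent of $Q$. By Girsanov's theorem, the true law of $(Q,Y)$ up to time $\theta$ has density

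$$Z=\exp\Big(\int_{s_0}^\theta\langle Qe,dY\rangle-\frac12\int_{s_0}^\theta\|Qe\|^2ds\Big).$$

The square $Z^2$ is an exponential martingale times $\exp\int\|Qe\|^2ds$. Hence $\mathbb E_{\mathbb W}Z^2\le e^T$.

For a fixed unit vector $v$, $\langle v,Qv\rangle$ has law $\mathrm{Beta}(\tau n/2,\delta n/2)$. So (F4) gives

$$\mathbb E\exp\big(\lambda|\langle v,Qv\rangle-\tau|\big)\le2e^{\lambda^2/(4n)}\qquad(\lambda\ge0).$$

The processes $e$ and $V$ are functions of the path $Y$ alone, so under $\mathbb W$ they are independent of $Q$. The measure $\|e\|^2ds/T$ on $[s_0,\theta]$ has mass at most one. Complete it to a probability measure by adding a point at which the integrand is zero. Jensen's inequality then gives $\mathbb E_{\mathbb W}e^{\lambda X/T}\le2e^{\lambda^2/(4n)}$.

Taking $\lambda=2n\rho$ shows that $\mathbb W(X>\rho T)\le2e^{-n\rho^2}$. By Cauchy–Schwarz,

$$\mathbb P(X>\rho T)\le\sqrt2\,e^{(T-n\rho^2)/2}.$$

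Letting the horizon tend to infinity proves the first claim.

For the second claim, take $T=n^{1/4}$ and $\rho=n^{-1/3}$. Then $\rho T\to0$ and the exceptional probability tends to $0$. Let $m_T=\max_{v\le T}(W(v)-\beta v/2)$. Outside the exceptional event, two implications hold.

- A gain of $h$ while $V_s\le T$ forces $m_T\ge h-\rho T$, by (1).
- Conversely, $m_T\ge h+\rho T$ forces such a gain. If $V_\infty>T$, this follows from (1). If $V_\infty\le T$, it follows from $I_s\to H^*>I_0+h$.

By (F2), both probabilities $\mathbb P(m_T\ge h\pm\rho T)$ tend to $e^{-\beta_+h}$. Neither depends on the prior. ∎

## D. Proof of Theorem 3

Put $h=\log(1/\pi_0)$. Index the processes by $t=s-s_0$, with $B_0=0$, and let $U_t=\int_0^tAe$. Write $\nu$ for the initial posterior. Since $I_t-I_0\le h$, the posterior weight of an atom satisfies

$$\pi_t(\xi)\le\nu(\xi)\exp\big(h+\langle U_t+B_t,\xi\rangle-t\|\xi\|^2/2\big). \tag{8}$$

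**Step 1: reduction to a second moment.** Let $G[v]=\langle v,(A-\tau I)v\rangle$, and let $\xi,\xi'$ be independent draws from $\pi_t$. Then $G[e_t]=\mathbb EG[\xi]-\frac12\mathbb EG[\xi-\xi']$. So (2) gives

$$|G[e_t]|\le2\rho\,m_t,\qquad m_t=\mathbb E_{\pi_t}\|\xi\|^2 .$$

At a given time $m_t$ can be much larger than $\|e_t\|^2$. We show that its integral is nevertheless controlled by $V_t$.

**Step 2: a good event.** Let $a=2(\log N+h+u)$ and $k=h+a$. Let $\mathcal G$ be the event that

$$\langle B_t,\xi\rangle\le a+t\|\xi\|^2/4\quad\text{for all $t$ and all atoms.}$$

By (F2) and a union bound, $\mathbb P(\mathcal G^c)\le Ne^{-a/2}=e^{-h-u}$.

**Step 3: the integrated second moment.** Work on $\mathcal G$. If $\|\xi\|\ge16\|U_t\|/t$ and $\|\xi\|^2\ge16k/t$, the exponent in (8) is at most $-t\|\xi\|^2/8$. Every other nonzero secant violates one of these two inequalities and has length in $[\Delta,R]$. Therefore

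$$
m_t\le\sum_\xi\nu(\xi)\|\xi\|^2e^{-t\|\xi\|^2/8}+\frac{256\|U_t\|^2}{t^2}+\min\Big(R^2,\frac{16k}t\Big)\mathbf 1\Big\{t\le\frac{16k}{\Delta^2}\Big\}.
$$

Integrate over $[0,t]$. The first term contributes at most $8$. The second contributes at most $1024V_t$, by (F3) and $\|A\|\le1$. The third contributes at most $16k(1+2\log(R/\Delta))$. Since $k\ge1$, we obtain for all $t$

$$|\mathcal R_t|\le\alpha V_t+E,\qquad\alpha=2048\rho,\quad E=64\rho k\Lambda. \tag{9}$$

**Step 4: comparison with Brownian motion.** On $\mathcal G$, recovery implies $I_t-I_0\to h$. By (1) and (9), it therefore implies

$$\sup_v\big(W(v)-(\beta/2-\alpha)v\big)\ge h-E .$$

Conversely, suppose that $\mathcal G$ holds and $\sup_v(W(v)-(\beta/2+\alpha)v)>h+E$. If $V_\infty$ were infinite, (1) and (9) would give $I_t-I_0>h$ at some time, which is impossible. So $V_\infty<\infty$, and recovery follows from Lemma 1.

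By (F2),

$$
e^{-(\beta+2\alpha)_+(h+E)}-e^{-h-u}\le\mathbb P(\text{recovery})\le e^{-(\beta-2\alpha)_+(h-E)}+e^{-h-u}.
$$

Divide by $e^{-\beta_+h}$, which is at least $e^{-h}$. The remaining exponents are at most $2\alpha h+(1+2\alpha)E$ in absolute value. This is at most $\gamma$ for a suitable $C\ge2048$, because $\rho\le1$ and $k\le3(h+\log N+u)$.

If $\delta\ge\frac12+\alpha$, the lower bound reads $1-e^{-h-u}$. Let $u\to\infty$. ∎

## E. Proof of Theorem 4

**Part 1.** Here $\mathcal R_s\le0$. Take expectations in (1), then use (6) and (7):

$$
\frac{|\beta|}2\,\mathbb EV_s\le\mathbb EI_s-I_0\le H(\sigma)+\sigma\|Y_{s_0}\|+\sqrt{\mathbb EV_s}+\sqrt n+\tfrac12-I_0 .
$$

The term $\sigma\|Y_{s_0}\|$ is bounded for a warm start and vanishes for the full path. Hence $\mathbb EV_s\le C(1+H(\sigma))$. Substituting into (7) and using $x(\sigma)-x^*=\sigma^2Y_s$ proves the claim.

**Part 2.** Now $\mathcal R_s\ge0$, so $I_s\le I_0+W(V_s)-\beta V_s/2$. Lemma 1 and (F2) give $\mathbb P(V_\infty<\infty)\le\pi_0^\beta$. On the event $V_\infty=\infty$ we have $L_s\to\infty$ almost surely, and we prove the claim there.

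Let $\Pi$ be the orthogonal projection onto $S$, and let $\tilde A$ be the restriction of $\Pi A$ to $S$. It is symmetric, with spectrum in $[\tau,1]$. Put $t=\log s$, $y=\Pi Y_s/\sqrt s$ and $f=\sqrt s\,e_s$. For a Brownian motion $\tilde B$ in $S$,

$$
dy=(\tilde Af-\tfrac12y)\,dt+d\tilde B,\qquad dL=\langle f,(\tilde A-\tfrac12I)f\rangle\,dt+\langle f,d\tilde B\rangle .
$$

Define $\omega=2L-\beta\langle y,\tilde A^{-1}y\rangle$. Then $d\omega=(\Phi-c_0)\,dt+dM$, where

$$
\Phi=\langle f,(2\tilde A-I)f\rangle-2\beta\langle y,f\rangle+\beta\langle y,\tilde A^{-1}y\rangle,
$$

$$
c_0=\beta\operatorname{Tr}\tilde A^{-1},\qquad dM=2\langle f-\beta\tilde A^{-1}y,d\tilde B\rangle .
$$

We claim that, for some $c>0$,

$$\Phi\ge c\,(\|f\|^2+\|y\|^2)\qquad\text{and}\qquad\Phi\ge\beta\omega. \tag{10}$$

Along an eigenvector with eigenvalue $a$, $\Phi$ is the form $(2a-1)f^2-2\beta yf+(\beta/a)y^2$. Its determinant is $\beta(2-1/a-\beta)\ge\beta^2\delta/\tau>0$. This gives the first inequality.

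By (4), $2L\le2\langle y,f\rangle-\|f\|^2$. So $\Phi-\beta\omega$ is at least a sum of the forms

$$2(a-\delta)f^2-4\beta yf+(2\tau\beta/a)y^2 .$$

These have positive diagonal entries and determinant $4\beta\delta(1-\tau/a)\ge0$. This proves (10).

Since $\|y\|^2\ge2L\to\infty$, (10) gives $\Phi\to\infty$. Let $\Gamma_t=\int^t(\Phi-c_0)$. For large $t$ we have $d\langle M\rangle\le C\,d\Gamma$, so (F1) gives $\omega_t/\Gamma_t\to1$. In particular $\omega\to\infty$, and

$$\int^\infty\frac{d\langle M\rangle}{\omega^2}\le C'\int^\infty\frac{d\Gamma}{\Gamma^2}<\infty .$$

Apply Itô's formula to a $C^2$ function of $\omega$ that equals $\log\omega$ on $[1,\infty)$. By the last display and (F1), its martingale term and its second-order term both converge. Using (10),

$$\log\omega_t\ge\beta t-c_0\int^t\frac{du}{\omega_u}-O(1).$$

Because $\omega\to\infty$, this first gives $\log\omega_t\ge\beta t/2-O(1)$. The integral therefore converges, and $\omega_t\ge c's^\beta$ for a random $c'>0$ and all large $s$. Finally,

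$$\|x(\sigma)-x^*\|^2\ge\|y\|^2/s\ge\omega/s\ge c'\sigma^{4\delta}. \qquad∎$$

## F. Proof of Theorem 5

Let $d=\operatorname{rank}Q$ and $t=\log(s/s_0)$. Put $y=(x(\sigma)-x^*)/\sigma$, which lies in the range of $Q$. Put $\zeta=\xi/\sigma$ and $q=\mathbb E_\pi Q\zeta$.

Along (N) we have $dy=(q-y/2)\,dt+Q\,d\tilde B$. The drift of $2L$ in $t$ is

$$2\|q\|^2+\operatorname{Tr}\operatorname{Cov}_\pi(Q\zeta)-\mathbb E_\pi\|\zeta\|^2=\|q\|^2-\mathbb E_\pi\|P\zeta\|^2 .$$

Both parts use $\omega=2L-\beta\|y\|^2$. Its drift is

$$\mu=\|q\|^2-\mathbb E_\pi\|P\zeta\|^2-\beta\big(2\langle y,q\rangle-\|y\|^2+d\big). \tag{11}$$

The martingale part is square integrable on bounded intervals. Initially $\mathbb E\|y\|^2=s_0\varepsilon_0+d$.

**Part 1.** Here $\beta<0$. The hypothesis gives $\mathbb E_\pi\|P\zeta\|^2\ge(\delta/\tau)\|q\|^2$. Hence

$$
\mu\le|\beta|\big(-\|q\|^2/\tau+2\langle y,q\rangle-\|y\|^2+d\big)\le|\beta|\,(d-\delta\|y\|^2).
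$$

The hypothesis also gives

$$2L\le\sup_\zeta\big(2\langle y,Q\zeta\rangle-\|Q\zeta\|^2/\tau\big)\le\tau\|y\|^2 .$$

So $\omega\le\delta\|y\|^2$, and therefore $\mu\le-|\beta|(\omega-d)$. Grönwall's inequality yields

$$\mathbb E\omega_t-d\le e^{-|\beta|t}(\mathbb E\omega_0-d)\le e^{-|\beta|t}\,\delta s_0\varepsilon_0 .$$

On the other hand, (6) gives

$$\omega\ge|\beta|\|y\|^2-2\|y\|-1-2H(\sigma)\ge\frac{|\beta|}2\|y\|^2-\frac3{|\beta|}-2H(\sigma).$$

Combine the last two displays and multiply by $2\sigma^2/|\beta|$. Since $\sigma^2s_0e^{-|\beta|t}=(\sigma/\sigma_0)^{4\delta}$, this is the claim.

**Part 2.** Here $\beta>0$. Let $v=\operatorname{Tr}\operatorname{Cov}_\pi(Q\zeta)$ and $\ell=\log(1+R/\sigma_0)$.

*The drift.* By (4), $2L\le2\langle y,q\rangle-\mathbb E_\pi\|\zeta\|^2$. The hypothesis gives $\mathbb E_\pi\|P\zeta\|^2\le(\delta/\tau)(\|q\|^2+v)$. Inserting these into (11),

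$$
\begin{aligned}
\mu-\beta\omega+\beta d&\ge\|q\|^2+\beta(\|q\|^2+v)-2\delta\,\mathbb E_\pi\|P\zeta\|^2-4\beta\langle y,q\rangle+2\tau\beta\|y\|^2\\
&\ge\frac{2\beta}\tau\|q-\tau y\|^2+\Big(\beta-\frac{2\delta^2}\tau\Big)v\ \ge\ -v .
\end{aligned}
$$

Therefore

$$e^{-\beta t}(\mathbb E\omega_t-d)\ge\mathbb E\omega_0-d-\int_0^\infty e^{-\beta u}\,\mathbb Ev_u\,du. \tag{12}$$

*The covariance term.* Given the driving noise, $Y_{s_0}\mapsto Y_s$ is a diffeomorphism of the range of $Q$. By Liouville's formula its log-Jacobian is $\int_0^tv$. The differential entropy of $Y_s$ given the noise is thus

$$\tfrac d2\log(2\pi e\,s_0)+\mathbb E\int_0^tv .$$

After subtracting $\mathbb EY_{s_0}$ and the noise increment, $Y_s$ has $L^2$ norm at most $\sqrt{ds_0}+sR$. Gaussians maximize entropy for a given second moment, so

$$\mathbb E\int_0^tv\le d\log\Big(1+\frac{sR}{\sqrt{ds_0}}\Big)\le d\,(t+\ell).$$

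Integration by parts now bounds the integral in (12) by $d(1/\beta+\ell)$.

*The initial value.* Let $w=Q(\hat x_0-x^*)$, and let $F$ be the ball around $\hat x_0$ in the statement. For support points in $F$ we have $\|Q\xi-\tau w\|\le\delta(1+\beta/4)\sqrt{\varepsilon_0}$. Also $(1+\beta/4)^2\le1+\beta=2\tau$. Since $\|\xi\|^2\le\|Q\xi\|^2/\tau$,

$$2\langle w,\xi\rangle-\|\xi\|^2\ge\tau\varepsilon_0-\|Q\xi-\tau w\|^2/\tau\ge(\tau-2\delta^2)\varepsilon_0 .$$

Now apply (5), and note that $\tau-2\delta^2-\beta=\delta\beta$. We get

$$\mathbb E\omega_0\ge\delta\beta s_0\varepsilon_0-2\hat H-\beta d .$$

*Conclusion.* Since $1+\beta+1/\beta\le3/\beta$, (12) and the condition on $\sigma_0$ give $\mathbb E\omega_t\ge e^{\beta t}\delta\beta s_0\varepsilon_0/2$. By (4), $\omega\le(1-\beta)\|y\|^2=2\delta\|y\|^2$. The claim follows from $\sigma^2s_0e^{\beta t}=(\sigma/\sigma_0)^{4\delta}$. ∎

## G. Proof of Theorem 6

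By Theorem 1, $\Psi(s_0)=\mathbb E\pi_0^{\beta_+}$. This settles the case $\delta\ge\frac12$.

Let $\beta>0$. For each $s$, the warm start at that level has the law of $Y_s=sw+B_s$. Along this auxiliary process, the computation in Lemma 1 gives

$$dI=\big(\tfrac12\|e\|^2-\langle e,w\rangle\big)ds-\langle e,dB\rangle .$$

So the bounded process $\pi_s(\{x^*\})^\beta=e^{\beta(I_s-H^*)}$ has drift

$$\beta\,\pi_s(\{x^*\})^\beta\big(\tau\|e\|^2-\langle e,w\rangle\big).$$

Balance gives $\tau\|e\|^2=\|Qe\|^2$, and consistency gives $w=Qw$. Hence the bracket equals $\frac12(\|Qe\|^2-\varepsilon_0+\|Qe-w\|^2)$. Taking expectations proves (3) and shows that $\Psi\in C^1[0,\infty)$.

At $s=0$ we have $e=\mathbb E_p\xi$. The assumption on $\varepsilon_0$ therefore gives $\Psi'(0)>0$.

If some support point is closer to $\hat x_0$ than $x^*$, then $\langle w,\xi\rangle-\|\xi\|^2/2\ge c>0$ on a set of positive mass. By (5), $L_s\ge cs-R\|B_s\|-O(1)\to\infty$. So $\Psi(s)\to0$ as $s\to\infty$. Together with $\Psi(0)>0$ and $\Psi'(0)>0$, this gives an interior maximum. ∎

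## H. Proof of Corollary 1

For a difference $v$ of two images, $\sum_jv_j^4\le\|v\|^2$. By Hoeffding's inequality, (2) fails for $v$ with probability at most $2e^{-2\rho^2\Delta^2}$. Take $\rho^2=3\log N/(2\Delta^2)$. A union bound shows that (2) holds for all pairs with probability at least $1-1/N$. By assumption, $\rho\Lambda\to0$.

Apply Theorem 3 with $R=\sqrt n$ and $u=\log N$. Part 1 is its last assertion. On the full path $\pi_0=1/N$, so $\gamma=3C\rho\Lambda\log N$. This is $o(\log N)$, and it is $o(1)$ under the stronger assumption. Part 2 follows.

For part 3, put $a=\sqrt{2\log2N}$, $\zeta=\xi/\sigma_0$ and $\bar w=(\hat x_0-x^*)/\sigma_0$, so that $\|\bar w\|\le1$. Then

$$\frac1{\pi_0}=\sum_\zeta\exp\big(\langle\bar w+z,\zeta\rangle-\|\zeta\|^2/2\big).$$

With probability at least $\frac34$, we have $\langle z,\zeta\rangle\le a\|\zeta\|$ for all atoms. In that case each term with $\|\zeta\|>3(1+a)$ is at most $e^{-\|\zeta\|^2/6}\le1/N$.

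Each of the other $K$ terms has mean at most $e^{3(1+a)}$. By Markov's inequality, their sum is at most $4Ke^{3(1+a)}$ with probability at least $\frac34$.

Hence $1/\pi_0\le5Ke^{3(1+a)}=KN^{o(1)}$ with probability at least $\frac12$. Applying Theorem 3 to each such starting point completes the proof. ∎
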